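\documentclass[aps,pre,twocolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{When grouping meets additivity: an elementary solution of the generalized Shannon--Khinchin axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the uniqueness theorem for the Shannon--Khinchin axioms in the Kolmogorov--Nagumo form proposed by Jizba and Korbel. Assume that the entropy is non-constant and permutation invariant, and that independent systems compose by the product in the chain rule, whose generator is continuous and strictly monotone. Then the solutions are the continuous, strictly increasing functions of R\'enyi entropies of order $0<q\le\infty$. No form, continuity or monotonicity is assumed for the rule that averages conditional entropies. The uniqueness proof needs only compactness, the intermediate value theorem and Cauchy's functional equation.
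\end{abstract}

\maketitle

\section{Introduction}

Entropy entered physics as a state function of thermodynamics and later acquired two further roles. Shannon~\cite{shannon} made it a measure of information, which Khinchin~\cite{khinchin} characterized by four axioms. Jaynes~\cite{jaynes} made it a tool of inference, whose consistency requirements were formulated by Shore and Johnson (SJ)~\cite{shore}. These requirements turned out to admit the increasing functions of R\'enyi entropies, now called the Uffink class~\cite{uffink,jk19}. Jizba and Korbel~\cite{jk20} then proposed a generalization of the Shannon--Khinchin (SK) axioms and stated that it leads to the same class. Our aim is to prove their theorem by a direct and elementary argument.

Let us recall the classical axioms. Throughout, an entropy $S$ is a real function of finite distributions $P=(p_1,\dots,p_n)$ which, as in Ref.~\cite{jk20}, is invariant under permutations. We write $U_n$ for the uniform distribution on $n$ points and $S(A)$ for the entropy of the distribution $P_A$ of a random variable $A$.
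\begin{enumerate}[label={\bf SK\arabic*},leftmargin=*]
\item \emph{Continuity:} for each $n$, $S$ is continuous on the closed simplex of $n$-point distributions.
\item \emph{Maximality:} $S(p_1,\dots,p_n)\le S(U_n)$.
\item \emph{Expandability:} $S(P,0)=S(P)$.
\end{enumerate}
The fourth axiom is the chain rule $S(A,B)=S(A)+S(B|A)$, where $S(B|A)$ is the average of the numbers $S(B|A=A_i)$. Replacing the sum by a deformed sum, or the average by a quasi-linear mean with escort weights, gives characterizations of the Tsallis and R\'enyi entropies and their transforms~\cite{abe,arimitsu,ilic}. In all of them the type of average is prescribed. The same holds for the characterization based on R\'enyi's mean-value postulate~\cite{renyi,daroczy}. Lazarev~\cite{lazarev} has recently derived that postulate from structural and regularity assumptions on the disjoint sum of measures.

In Ref.~\cite{jk20} the average is replaced by an \emph{arbitrary} function, and this is the source of the difficulty. The argument given there represents a homogeneous function by a monomial, symmetrizes it, and passes to a product of power sums. Homogeneity does not force these forms, so they amount to an ansatz.

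The closest complete result known to us is Leinster's characterization of the Hill numbers~\cite[Thm.~7.4.3]{leinster}. It asks for less than we do in several respects, but it assumes that the joint entropy is monotone in the conditional entropies, which is not among the present axioms. Its proof goes through a classification of value measures, and this in turn rests on the characterization theorems for power means in Chapter~5 of that book.

The proof below needs no ansatz, no monotonicity hypothesis and no representation theorem for means. The axioms make the entropy a generalized mean of the surprisal $-\log p_i$. The mean of a two-valued variable is either constant or injective as a function of the weight. If it is always constant, the mean is the minimum or the maximum. Otherwise we identify the mean for variables of small spread, and extend the formula by the fact that a locally affine function on an interval is affine.

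Several ingredients are borrowed. The extension of entropy to unnormalized vectors is R\'enyi's~\cite{renyi}, and building a mean from the entropy by refinement and rescaling follows Leinster~\cite{leinster}. Inverting a two-point mean to obtain its generator, and using translations to identify the generator, go back to Kolmogorov, Nagumo and de~Finetti~\cite{kolmogorov,nagumo,finetti,hlp}. That substitution of equals can replace monotonicity is an idea of Herstein and Milnor~\cite{herstein}. Grouping in two orders is Acz\'el's bisymmetry~\cite{aczel48}. The compactness argument for continuity is standard; see Ref.~\cite{bom} for a recent use with entropies. Under monotonicity assumptions, means with a grouping property were classified in risk theory by Gerber~\cite{gerber} and by Kupper and Schachermayer~\cite{kupper}.

Section~II fixes the notation. Section~III states the generalized axioms and proves the theorem. Section~IV compares the solutions with those of the SJ axioms, and Section~V concludes.

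\section{Kolmogorov--Nagumo products and means}

A continuous, strictly monotone function $f$ on $(0,\infty)$ defines on its range the product
\begin{equation*}
s\otimes_f t=f\big(f^{-1}(s)\,f^{-1}(t)\big).
\end{equation*}
Zero is left out of the domain so that one can divide, as is done in Ref.~\cite{jk20} to express conditional entropy. For $c\ne0$, the functions $f(x)$ and $f(x^c)$ define the same product.

All random variables below take finitely many values. A continuous, strictly monotone function $u$ on $\mathbb R$ defines the mean $u^{-1}(\E u(X))$. We shall need
\begin{equation}\label{u}
u(x)=x\qquad\text{or}\qquad u(x)=e^{rx},\quad r\ne0 .
\end{equation}
For these choices, adding a constant to $X$ adds the same constant to the mean.

Let $X$ be the surprisal, equal to $-\log p_i$ with probability $p_i$. For $u(x)=e^{(1-q)x}$ its mean is the R\'enyi entropy $\log D_q(P)$, where
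\begin{equation*}
D_q(P)=\Big(\sum_{i:\,p_i>0}p_i^{\,q}\Big)^{1/(1-q)}
\end{equation*}
is the Hill number of order $q$. The limiting cases
\begin{equation*}
D_1(P)=\prod_{i:\,p_i>0}p_i^{-p_i},\qquad D_\infty(P)=\frac1{\max_i p_i}
\end{equation*}
are the exponentials of $\E X$ and $\min X$.

\section{Solution of the generalized Shannon--Khinchin axioms}

The axioms of Ref.~\cite{jk20} are {\bf SK1--3} together with
\begin{description}
\item[SK4] \emph{Composability:} $S(A,B)=S(A)\otimes_f S(B|A)$, where the conditional entropy obeys {\bf I)} and {\bf II)}.
\end{description}
\begin{enumerate}[label={\bf\Roman*)},leftmargin=*]
\item If $A$ and $B$ are independent, then $S(A,B)=S(A)\otimes_f S(B)$.
\item $S(B|A)=G\big(P_A,\{S(B|A=A_i)\}_i\big)$ for some function $G$. Outcomes $A_i$ of probability zero are omitted.
\end{enumerate}
Requirement {\bf I)} is stated in Ref.~\cite{jk20} in two forms, which are treated there as equivalent. One says that the generalized mutual information equals $f(1)$, and this is the form above. The other has an unspecified composition law $F$, and we return to it after the proof.

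\begin{theorem}\label{main}
Let $f$ be continuous and strictly monotone on $(0,\infty)$. Let $S$ be a non-constant, permutation-invariant entropy with values in the range of $f$. If $S$ satisfies {\bf SK1--4}, then
\begin{equation}\label{class}
S(P)=g\big(D_q(P)\big)
\end{equation}
for some $q\in(0,\infty]$, where $g(x)=f(x^c)$, $c\ne0$, is strictly increasing. Conversely, for every $q\in(0,\infty]$ and every continuous, strictly increasing $g$ on $(0,\infty)$, the entropy \eqref{class} satisfies {\bf SK1--4} with $f=g$.
\end{theorem}

This is Theorem~1 of Ref.~\cite{jk20} with two boundary cases made explicit. The constant $S=f(1)$ satisfies the axioms and has to be set aside. The limit $q=\infty$ satisfies them too and has to be included.

\medskip
\noindent\textbf{Proof of Theorem 1.}
\emph{Step 1: Normalization.} Replacing $f(x)$ by $f(1/x)$ if necessary, take $f$ increasing. Then $H=\log f^{-1}(S)$ satisfies {\bf SK1--3}, and {\bf SK4} gives:
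\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $H(P\times Q)=H(P)+H(Q)$ for product distributions;
\item for positive $p_i$, the value $H(p_1Q_1,\dots,p_nQ_n)$ depends only on $P$ and $H(Q_1),\dots,H(Q_n)$.
\end{enumerate}
The distributions $Q_i$ may have different lengths, since we can pad them with zeros.

By {\bf SK2--3}, $H(U_n)$ is nondecreasing in $n$. By (a), $2^j\le n^k<2^{j+1}$ then implies
\begin{equation*}
jH(U_2)\le kH(U_n)\le(j+1)H(U_2).
\end{equation*}
Letting $k\to\infty$ gives $H(U_n)=c\log n$ with $c\ge0$.

Suppose $c=0$. For positive rational $p_i=k_i/k$, compare $Q_i=U_1$ with $Q_i=U_{k_i}$ in (b). This gives $H(P)=H(U_k)=0$, so $S$ is constant by continuity, contrary to assumption. Hence $c>0$. Replacing $f(x)$ by $f(x^c)$, we may assume $H(U_n)=\log n$. By continuity, $H$ takes every value in $[0,\log N]$ on $N$-point distributions.

\smallskip
\emph{Step 2: The entropy is a mean.} Call a nonzero vector $\bx$ with nonnegative entries a \emph{block}. Its \emph{mass} $|\bx|$ is the sum of its entries, and its \emph{level} is
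\begin{equation*}
h(\bx)=H(\bx/|\bx|)-\log|\bx| .
\end{equation*}
By Step 1, there is a block of length $N$, mass $v$ and level $a$ whenever $0\le a+\log v\le\log N$. By (a), $h(\bx\times\bz)=h(\bx)+h(\bz)$. By (b), the level of a concatenation of blocks depends only on their masses and levels.

Let $X$ take the values $a_1,\dots,a_n$, not necessarily distinct, with probabilities $w_1,\dots,w_n>0$. Choose blocks $\bx_i$ with levels $a_i$ and masses $\lambda w_i$, which is possible for large $\lambda$, and set
\begin{equation*}
M(X)=h(\bx_1,\dots,\bx_n).
\end{equation*}
This does not depend on $\lambda$. Indeed, replacing every $\bx_i$ by $\bx_i\times\bz$, where $\bz$ has level $0$ and mass $\rho\ge1$, changes $\lambda$ to $\rho\lambda$ and changes no level. The blocks $\bx_i=(p_i)$ show that
\begin{equation}\label{surprisal}
H(P)=M(\text{surprisal of }P)\quad\text{if all }p_i>0 .
\end{equation}

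The functional $M$ has four properties.
\begin{enumerate}[label={\bf M\arabic*},leftmargin=*]
\item \emph{$M$ is continuous in $(w,a)$ for fixed $n$.} Near a given $(w,a)$ we can use one $\lambda$ and one block length $N$. Along a sequence tending to $(w,a)$, every subsequence has a further subsequence on which the blocks converge. Since $h$ is continuous, the limit blocks are a valid choice for $(w,a)$, and the values of $M$ converge to its value there.
\item \emph{$M(X)=a$ if all $a_i=a$.} For $w_i=k_i/k$, let $\bx_i$ consist of $k_i$ entries $e^{-a}$. These blocks and their concatenation all have level $a$. Other weights follow by {\bf M1}.
\item \emph{$M(X+Y)=M(X)+M(Y)$ for independent $X,Y$.} Use the blocks $\bx_i\times\bz_j$, where the $\bz_j$ are blocks for $Y$.
\item \emph{Grouping: $M(X)=M\big(M(X|T)\big)$ for any variable $T$ defined jointly with $X$.} Here $M(X|T)$ takes the value $M(X|T=t)$ with probability $\Pr(T=t)$. To see this, first concatenate the blocks within each event $T=t$. The result has mass $\lambda\Pr(T=t)$ and level $M(X|T=t)$.
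\end{enumerate}
By {\bf M2} and {\bf M4} with $T=X$, the value $M(X)$ depends only on the law of $X$. By {\bf M2} and {\bf M3}, $M$ commutes with translations.

\smallskip
\emph{Step 3: Constant or injective.} Fix real $a,b$. For $0<t<1$, let $m(t)$ be the value of $M$ on the law with weight $1-t$ at $a$ and weight $t$ at $b$. A mixture of such laws is again such a law, so grouping gives
\begin{equation}\label{mix}
M\big(m(T)\big)=m(\E T)
\end{equation}
for every variable $T$ with values in $(0,1)$.

Suppose $m(s)=m(s')$ with $s<s'$. By \eqref{mix}, $m$ is constant on $[s,s']$. By \eqref{mix} again, it is constant on each interval $(1-\theta)[s,s']+\theta v$ with $\theta,v\in(0,1)$. The interiors of these intervals cover $(0,1)$, so $m$ is constant. Thus each $m$ is constant or injective.

If every $m$ is constant, let $\gamma(x)$ be the value of $M$ on the law with equal weights at $0$ and $x$. By grouping, $\gamma(\gamma(x))$ is its value for the weights $3/4$ and $1/4$. Together with translation this gives
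\begin{equation*}
\gamma(\gamma(x))=\gamma(x),\qquad \gamma(x)-\gamma(-x)=x .
\end{equation*}
Since $\gamma$ is continuous and $\gamma(0)=0$, its range is an unbounded interval containing $0$, on which $\gamma$ is the identity. So $\gamma(x)=x$ for all $x\ge0$, or for all $x\le0$. By translation, $M$ is then the maximum on all two-valued variables, or the minimum on all of them. Grouping and induction give $M=\max$ or $M=\min$.

\smallskip
\emph{Step 4: The injective case.} Otherwise some $m$ is a homeomorphism onto an open interval $J$. After translating $a$ and $b$, we have $[-2\varepsilon,2\varepsilon]\subset J$ for some $\varepsilon>0$. Put $\varphi=m^{-1}-m^{-1}(0)$. Then \eqref{mix} says that
\begin{equation}\label{phi}
\varphi(M(X))=\E\varphi(X)\quad\text{for $X$ with values in $J$.}
\end{equation}

For $|x|,|y|\le\varepsilon$, take independent $X,Y$ with values in $\{\pm\varepsilon\}$ such that $\E\varphi(X)=\varphi(x)$ and $\E\varphi(Y)=\varphi(y)$. Their weights are affine in $\varphi(x)$ and $\varphi(y)$, respectively. By \eqref{phi} and {\bf M3}, $\varphi(x+y)=\E\varphi(X+Y)$, which is therefore affine in each of $\varphi(x)$ and $\varphi(y)$. The cases $x=0$ and $y=0$ fix three of the four coefficients:
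\begin{equation*}
\varphi(x+y)=\varphi(x)+\varphi(y)+\kappa\,\varphi(x)\varphi(y).
\end{equation*}
So near $0$ either $\varphi$ (if $\kappa=0$) or $\log(1+\kappa\varphi)$ (if $\kappa\ne0$) is continuous and additive, hence linear. Thus $\varphi$ is, near $0$, a non-constant affine function of some $u$ from \eqref{u}. By \eqref{phi} and translation, there is $\delta>0$ such that
\begin{equation}\label{local}
u(M(X))=\E u(X)
\end{equation}
whenever $\max X-\min X<\delta$.

Now let $X$ be arbitrary. For $0\le t\le1$ define
\begin{equation*}
Z_t=u^{-1}\big((1-t)u(0)+t\,u(X)\big),\quad K(t)=u(M(Z_t)).
\end{equation*}
On every sufficiently short interval of $t$, the number $M(Z_t)$ and each of the finitely many values of $Z_t$ vary by less than $\delta$. Let $T$ take values in such an interval and be independent of $X$. Group $Z_T$ once by $X$ and once by $T$. By \eqref{local}, applied to the inner mean in the first case and to the outer mean in the second,
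\begin{equation*}
K(\E T)=u(M(Z_T))=\E K(T).
\end{equation*}
So $K$ is affine on all short intervals, and hence on $[0,1]$. For small $t$, \eqref{local} gives $K(t)=(1-t)u(0)+t\,\E u(X)$. This formula therefore holds at $t=1$, which is \eqref{local} for the arbitrary variable $X$.

\smallskip
\emph{Step 5: The order $q$.} By \eqref{surprisal} and Steps 3 and 4, on positive distributions either $H=\log D_q$ with $q\in(-\infty,\infty]$, or $H=-\log\min_i p_i$. But {\bf SK1} and {\bf SK3} require $H(1-t,t)\to0$ as $t\to0$. This excludes $-\log\min_i p_i$, which is at least $\log2$ on $(1-t,t)$. It also excludes $q\le0$, for which $(1-t)^q+t^q\ge2$. Hence $q\in(0,\infty]$, and {\bf SK3} extends \eqref{class} to distributions with zeros.

\smallskip
\emph{Converse.} For $q\in(0,\infty]$, $D_q$ is continuous and expandable. It is the power mean of order $1-q<1$ of the numbers $1/p_i$ with weights $p_i>0$. So it is at most their arithmetic mean, which is at most $n=D_q(U_n)$. With $P_A=(p_i)$ and $d_i=D_q(B|A=A_i)$, direct substitution gives
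\begin{equation*}
\frac{D_q(A,B)}{D_q(A)}=\left(\frac{\sum_i p_i^{\,q}\,d_i^{\,1-q}}{\sum_i p_i^{\,q}}\right)^{1/(1-q)} .
\end{equation*}
The right side is to be read as $\prod_i d_i^{\,p_i}$ for $q=1$ and as $(\max_j p_j)\min_i(d_i/p_i)$ for $q=\infty$. It depends only on $P_A$ and the $d_i$, and it equals $d$ when all $d_i=d$. Applying $g$ gives {\bf SK4}. \qed

\medskip
Let us return to the other form of {\bf I)}, namely $S(A,B)=F(S(A),S(B))$ for independent variables, with $F$ unrelated to $f$. Under this reading a non-constant solution has the form \eqref{class}, with $g$ strictly increasing on $[1,\infty)$, \emph{if and only if $F$ is injective in each variable} on the range of $S$.

Necessity is clear. For sufficiency, note that the range of $S$ is an interval, on which $F$ is associative. Each compact subset of the range is attained within a single simplex, so $F$ is continuous by the argument for {\bf M1}. By Acz\'el's theorem~\cite{aczel49,craigen}, a continuous associative operation on a nondegenerate interval that is injective in each variable satisfies $\psi(F(s,t))=\psi(s)+\psi(t)$ for some continuous, strictly increasing $\psi$. Then $H=\psi(S)$ obeys {\bf SK1--3}, (a) and (b), which is all that the proof uses.

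The condition on $F$ is not automatic. Take $f(x)=x$ and $S=\min(D_\infty,2)$. This entropy satisfies {\bf SK1--3}, and
\begin{equation*}
S(A,B)=\min\Big(2,\ \min_i \frac{S(B|A=A_i)}{p_i}\Big).
\end{equation*}
So $S(B|A)=S(A,B)/S(A)$ obeys {\bf II)}, and independent systems compose by $F(s,t)=\min(st,2)$. Yet $S(U_2)=S(U_3)$, which is impossible in \eqref{class}.

\section{Comparison with Shore--Johnson axioms}

The SJ axioms constrain the distribution obtained by maximizing an entropy under linear constraints. In the formulation of Refs.~\cite{jk19,jk20} they demand uniqueness, permutation invariance, subset independence, system independence, and the uniform answer in the absence of information. We quote their solution, which was not used above.

\begin{theorem}[Refs.~\cite{uffink,jk19}]\label{sj}
The entropies admitted by these axioms are the functionals $g(D_q)$ with $0<q<\infty$ and $g$ strictly increasing.
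\end{theorem}

Theorem~\ref{main} differs only in the continuity of $g$ and in the endpoint $q=\infty$. One inequality removes both this endpoint and the constant solution:
\begin{equation}\label{strict}
S\big(\tfrac12,\tfrac14,\tfrac14\big)\ne S\big(\tfrac12,\tfrac12\big).
\end{equation}
Indeed, $D_q(\frac12,\frac14,\frac14)$ is a power mean of $2$ and $4$, so it exceeds $2$ for finite $q$ and equals $2$ for $q=\infty$. Consequently, the entropies that satisfy \eqref{strict} and {\bf SK1--4} for some $f$ as in Section~II are exactly the members of the Uffink class with continuous $g$.

\section{Conclusions}

We have shown that the non-constant, permutation-invariant solutions of {\bf SK1--4}, with a continuous and strictly monotone generator, are the continuous, strictly increasing functions of $D_q$ for $0<q\le\infty$. The escort weights and the quasi-linear form of conditional entropy come out as consequences. With the nondegeneracy condition \eqref{strict} and the quoted Theorem~\ref{sj}, this gives the agreement between the SK and SJ schemes asserted in Ref.~\cite{jk20}.

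The example $\min(D_\infty,2)$ shows that further solutions appear when the composition law is allowed to be non-injective. We have not classified these, and it would be interesting to know whether they are all functions of $D_\infty$.

\end{document}
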